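\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\PAR}{\mathsf{PAR}}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hW}{\widehat{W}}

\title{Dataset Reset Fourier Search for Learning with Local Membership Queries}
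\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership query is $r$-local if it lies within Hamming distance $r$ of a training example. Awasthi, Feldman and Kanade (2013) asked whether $O(\log n)$-local queries make parities of logarithmic size, and hence decision trees, efficiently learnable in the agnostic model. We answer this question for the uniform distribution on $\cube$. In a setting analogous to \emph{dataset reset} from reinforcement learning, we give an algorithm that finds every Fourier coefficient of magnitude at least $\theta$ by resetting to training examples and resampling at most $r$ coordinates. With $\ell=\log(2/\theta)$ and $r\ge16\ell$, it takes time $\poly(n/\theta)\cdot n^{O(\ell/\log(r/\ell))}$. We prove that this exponent is optimal up to a constant factor, assuming the usual hardness of learning sparse parities with noise. Thus agnostic learning of small parities and decision trees to inverse polynomial accuracy takes polynomial time at locality $n^{\gamma}$ for every $\gamma>0$, and superpolynomial time at every locality $n^{o(1)}$. The algorithm is much faster when the target is a DNF formula. It learns polynomial-size DNF in polynomial time with $O(\log^{1+\gamma}n)$-local queries, for every $\gamma>0$. The best previous running time that we know of at polylogarithmic locality is $n^{O(\log\log n)}$.
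\end{abstract}

\section{Introduction}
Membership queries let a learner request the label of any input. Under the uniform distribution they lead to polynomial-time algorithms for finding large Fourier coefficients \citep{GL89,KM93}, for learning DNF formulas \citep{Jac97}, and for learning decision trees agnostically \citep{GKK08}. These algorithms query points far from every training example, and human labelers can have trouble with synthetic inputs \citep{BL92}. For this reason \citet{AFK13} proposed \emph{local} membership queries, which must stay within a small Hamming distance $r$ of the data.

With $r=O(\log n)$, they learned decision trees in polynomial time and DNF formulas in time $n^{O(\log\log n)}$. Both results rely on the structure of the target function. For agnostic learning, where the target is arbitrary, they showed that constant locality is no better than random examples. They left open whether logarithmic locality suffices to learn parities of logarithmic size. A positive answer would give agnostic learning of decision trees and polynomial-time learning of DNF. How far from the data must a learner go to find a large Fourier coefficient efficiently?

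Local queries are an analogue of the dataset reset idea of \citet{Cha24}. Their policy optimizer replaces global exploration by rollouts that start at states of an offline dataset. Their analysis follows a single comparator that is covered by a reference distribution, and charges progress to a KL divergence that is bounded by the logarithm of the coverage coefficient. Our algorithm, Dataset Reset Fourier Search (DR-FS), has parallels to both ingredients. Each of its measurements resets to a training example and resamples a few coordinates. The reference distribution is the Fourier spectrum of the target, which covers any coefficient of magnitude $\theta$ with coverage coefficient $\theta^{-2}$. This gives a KL budget of $\ln(\theta^{-2})$, independent of $n$. DR-FS spends the budget through two kinds of steps, one that costs locality and one that costs time.

The resulting tradeoff is the right one. We show that any local learner can be simulated from random examples alone, at a loss in accuracy that matches our upper bound. Our contributions are as follows.
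\begin{itemize}
\item \textbf{A local Goldreich--Levin algorithm.} DR-FS finds all $\theta$-large coefficients of any Boolean function in time $\poly(n/\theta)\,n^{O(\kappa)}$, where $\kappa=\ell/\log(r/\ell)$ and $\ell=\log(2/\theta)$ (Theorem~\ref{thm:upper}). It yields polynomial-time agnostic learning of decision trees at locality $n^\gamma$ for every $\gamma>0$.
\item \textbf{A matching lower bound.} If sparse noisy parities are hard, an exponent of order $\kappa$ is necessary, even for adaptive and improper learners (Theorem~\ref{thm:reduction} and Corollary~\ref{cor:lower}). The question of \citet{AFK13} therefore has a negative answer, and the answer remains negative at locality $n^{o(1)}$. At locality $\Theta(\log n)$, polynomial time reaches inverse polylogarithmic accuracy and no further (Corollary~\ref{cor:threshold}).
\item \textbf{DNF in polynomial time.} Although the route to DNF through agnostic parity learning is closed, DR-FS learns DNF in polynomial time at locality $O(\log^{1+\gamma}n)$ (Corollary~\ref{cor:dnf}).
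\end{itemize}

\section{Related Work}
\paragraph{Local membership queries.} The closest work is \citet{AFK13}. They learn $s$-term DNF to error $\eps$ at locality $O(\log(s/\eps))$ in time $\poly(n)(s/\eps)^{O(\log\log(s/\eps))}$. This is one endpoint of our tradeoff for DNF. Their simulation of local queries in the agnostic model is efficient for constant $r$. Ours loses a factor $(r/k)^{O(k)}2^{O(k)}$ in accuracy for parities of size $k$, with no dependence on $n$, and so reaches $r=n^{o(1)}$. \citet{BDS20} prove strong limitations of local queries in the distribution-free model. In contrast, our hard instances have uniform inputs.

\paragraph{Fourier learning with queries.} \citet{GL89} and \citet{KM93} partition the spectrum one coordinate at a time and discard parts of small weight. We use their estimator for the weight of a part. Their search has depth $n$, so its queries have locality $\Theta(n)$. The random walk learner of \citet{BMOS05} also compares points at linear distance. Recent progress on DNF \citep{ANPS25} takes place in the unrestricted query model. To turn large coefficients into a hypothesis we use the method of \citet{Fel10,Fel12}; see also \citet{KST09}. The fact that disagreeing with a majority vote halves the remaining weight is the basis of the halving algorithm \citep{Lit88}, and a related argument appears in population recovery \citep{WY16}.

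\paragraph{Resets and random partitions.} Our work resembles that of \citet{Cha24} in the resets and the single-comparator form of analysis described above. Their theorems concern Markov decision processes and are not used in our proofs. Our lower bound covers the cube with random balls, as in metric partitioning and locality-sensitive hashing \citep{CKR05,AI06}. We use the balls to ensure that all queries near one example reveal at most one informative label.

\section{Preliminaries}
\paragraph{Fourier analysis.} Inputs are uniform on $\cube$, and $\log$ has base two. We write $x\odot z$ for the coordinatewise product and $B(x,t)$ for the Hamming ball of radius $t$ around $x$. For $S\subseteq[n]$, let $\chi_S(x)=\prod_{i\in S}x_i$ and $\hf(S)=\E[f\chi_S]$. If $f:\cube\to\{\pm1\}$, then $P_f(U)=\hf(U)^2$ is a probability distribution on subsets $U\subseteq[n]$, called the spectral distribution. A set $S$ is \emph{$\theta$-large} if $|\hf(S)|\ge\theta$.

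\paragraph{Learning.} Let $\err(h)=\Pr[h(x)\ne f(x)]$ and $\eps\in(0,1/2]$. An \emph{agnostic learner} for a class $\Cc$ with accuracy $\eps$ must, for every target $f:\cube\to\{\pm1\}$, output with probability at least $9/10$ a Boolean hypothesis $h$ such that $\err(h)\le\min_{c\in\Cc}\err(c)+\eps$. The hypothesis need not lie in $\Cc$. A bound on the running time also bounds the time to evaluate $h$.

We write $\PAR_k$ for the parities on at most $k$ variables, and $\Cc_s$ for the Boolean functions $c$ with $\sum_S|\widehat c(S)|\le s$. The indicator of a subcube has Fourier $\ell_1$ norm one. Hence $\Cc_s$ contains every decision tree with $s$ leaves. Also, $\Cc_1$ contains every parity.

\paragraph{Resetting to the data.} An \emph{$r$-local} learner draws independent examples $(x,f(x))$. At any time it may return to an example $x$ that it has drawn and request $f(z)$ for any $z\in B(x,r)$. The integer $r$ is its locality. Our bounds are expressed through
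\[
\ell(\theta)=\log\frac2\theta,\qquad \kappa(r,\theta)=\frac{\ell(\theta)}{\log\big(r/\ell(\theta)\big)}\qquad\text{for }r\ge16\ell(\theta).
\]

\paragraph{Sparse parities with noise.} In the problem $\LPN_k$ there is an unknown set $S\subseteq[n]$ of size $k$. The algorithm receives independent pairs $(c,y)$, where $c$ is uniform on $\cube$ and $y$ is $\chi_S(c)$ flipped with probability $1/4$. It makes no queries and must output $S$ with probability at least $2/3$.

\section{Dataset Reset Fourier Search}
DR-FS searches over \emph{nodes}. A node is a pair $v=(J,I)$ with $I\subseteq J\subseteq[n]$, and it represents the event $\{U:U\cap J=I\}$. Coordinates in $J$ are \emph{fixed} and the others are \emph{free}. Let $W(v)$ be the probability of this event under $P_f$. A free coordinate $i$ gives two children, $v^{i,0}=(J\cup\{i\},I)$ and $v^{i,1}=(J\cup\{i\},I\cup\{i\})$, whose weights sum to $W(v)$.

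A \emph{rollout} for $v$ resets to a fresh example $x$, draws $z$ uniformly on the coordinates in $J$ with $z_i=1$ elsewhere, and queries $x\odot z$. This query is $|J|$-local, and
\begin{equation}\label{eq:rollout}
\E\big[f(x)f(x\odot z)\chi_I(z)\big]=\sum_U\hf(U)^2\,\E[\chi_U(z)\chi_I(z)]=W(v).
\end{equation}
Locality is thus the depth of the search, and we must identify a set after fixing few of its coordinates.

\begin{algorithm}[htbp]
\caption{Dataset Reset Fourier Search (DR-FS)}\label{alg:drfs}
\begin{algorithmic}[1]
\STATE \textbf{Input}: threshold $\theta$, locality $r$, confidence $\delta$.
\STATE \textbf{Initialize}: $L=r/(4\ell(\theta))$, $\beta=\theta^2/(8L)$, an empty list $\Lc$, and a stack holding $(\emptyset,\emptyset)$.
\WHILE{the stack is not empty}
\STATE Pop a node $v$.
\STATE Using \eqref{eq:rollout}, compute estimates $\hW(v)$ and $\hW(v^{i,0}),\hW(v^{i,1})$ for all free $i$. The $j$-th estimate of the run averages $\lceil2\beta^{-2}\ln(4j^2/\delta)\rceil$ rollouts.
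\STATE For each free $i$, call the child with the smaller estimate \emph{light} and the other \emph{heavy}, breaking ties arbitrarily.
\STATE Add to $\Lc$ the set that agrees with $v$ on fixed coordinates and with the heavy child on each free coordinate.\label{line:vote}
\IF{some light child has estimate at least $\hW(v)/L$}
\STATE \textbf{Split}: choose one such coordinate. The candidates are its two children.
\ELSE
\STATE \textbf{Guess}: the candidates are the light children of all free coordinates.
\ENDIF
\STATE Push each candidate that has estimate at least $3\theta^2/4$ and fixes fewer than $r$ coordinates.\label{line:push}
\ENDWHILE
\STATE \textbf{Output}: $\Lc$.
\end{algorithmic}
\end{algorithm}

To see why Algorithm~\ref{alg:drfs} works, fix a $\theta$-large set $S$ as the comparator and follow the nodes whose events contain it. The KL divergence from the point mass at $S$ to the conditional distribution $P_f(\cdot\mid v)$ is $\ln(W(v)/\hf(S)^2)$. It starts at no more than $\ln(\theta^{-2})$ and is never negative. A split lowers it by $\Omega(1/L)$, and costs little time because the two children partition the weight. When no split is available, every free coordinate is nearly determined. Then either the vote in line~\ref{line:vote} returns $S$, or $S$ lies in some light child. Guessing that child can cost a factor $n$ in time, but it lowers the divergence by $\Omega(\log L)$. The depth is therefore $O(L\ell)$, and a path contains only $O(\ell/\log L)$ guesses.

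\section{Theoretical Analysis}
\subsection{Running Time}
The cost of a guess depends on how large a spectral sample can be after conditioning. Define
\[
\Lambda(f,\theta)=\max\Big\{1,\ \max_{A:\,P_f(A)\ge\theta^2/2}\ \E_{U\sim P_f}\big[\,|U|\ \big|\ U\in A\big]\Big\},
\]
where $A$ ranges over families of subsets of $[n]$. We always have $\Lambda(f,\theta)\le n$. The algorithm does not need to know this quantity.

\begin{theorem}\label{thm:upper}
Let $\theta,\delta\in(0,1]$ and $16\ell(\theta)\le r\le n$. Algorithm~\ref{alg:drfs} is $r$-local. For every $f:\cube\to\{\pm1\}$, with probability at least $1-\delta$ it returns a list containing all $\theta$-large sets, in time
\[
\poly\big(n,1/\theta,\log(1/\delta)\big)\cdot\Lambda(f,\theta)^{8\kappa(r,\theta)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The theorem places no limit on the size of the sets found, which may far exceed $r$. Using only $\Lambda\le n$, we obtain agnostic learning. All corollaries are proved in Appendix~\ref{app:cor}.

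\begin{corollary}[agnostic learning]\label{cor:agnostic}
Let $s\ge1$, $\theta=\eps/(3s)$ and $16\ell(\theta)\le r\le n$. The class $\Cc_s$ has an $r$-local agnostic learner with accuracy $\eps$ and running time $\poly(n,s/\eps)\cdot n^{8\kappa(r,\theta)}$. In particular, for fixed $\gamma\in(0,1]$ and $s/\eps\le\poly(n)$, locality $\lceil n^\gamma\rceil$ gives running time $(ns/\eps)^{O(1/\gamma)}$.
\end{corollary}

When the target is a DNF formula, $\Lambda$ is polylogarithmic and guesses become much cheaper.

\begin{corollary}[DNF]\label{cor:dnf}
Let $w=\log(18s/\eps)$ and $r\ge16w$. There is an $r$-local algorithm that, for every $s$-term DNF target, outputs $h$ with $\err(h)\le\eps$ with probability at least $9/10$, in time
\[
\poly(n)\cdot(s/\eps)^{O\left(1+\frac{\log w}{\log(r/w)}\right)}.
\]
In particular, for $\gamma\in(0,1]$, locality $\lceil16w^{1+\gamma}\rceil$ gives running time $\poly(n)\cdot(s/\eps)^{O(1/\gamma)}$.
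\end{corollary}

\subsection{Optimality}
We next show that a faster local learner would give a faster algorithm for noisy parities. The reduction itself is unconditional and is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:reduction}
Let $n$ exceed a sufficiently large absolute constant, let $1\le k\le r\le n^{1/3}$, and set
\[
\eps_k=\Big(\frac{k}{440\,r}\Big)^{k+1}.
\]
If $\PAR_k$ has an $r$-local agnostic learner with accuracy $\eps_k$ and running time $T$, then $\LPN_k$ can be solved in time $T\,\eps_k^{-2}\,n^{O(1)}$. The constant in the exponent is absolute.
\end{theorem}

Polynomially many random examples already suffice statistically for agnostic parity learning. An unconditional superpolynomial lower bound would therefore imply $\mathsf P\ne\mathsf{NP}$, so we rely on a standard hardness assumption. From here on, parameters that depend on $n$ are taken to be efficiently computable.

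\begin{assumption}[hardness of sparse noisy parities]\label{ass:lpn}
There is $\alpha>0$ such that, for every $k=k(n)$ with $1\le k\le\log n$, every algorithm for $\LPN_k$ takes time at least $n^{\alpha k}$ for all large $n$.
\end{assumption}

A bound of this form holds for statistical query algorithms \citep{BFJ94}. Known improvements on exhaustive search, such as that of \citet{Val15}, change only the constant in the exponent.

\begin{corollary}[optimal exponent]\label{cor:lower}
Suppose Assumption~\ref{ass:lpn} holds, $1\le K\le\log n$, and $16\ell(\eps)\le r\le n^{1/3}$. Every $r$-local agnostic learner for $\PAR_K$ with accuracy $\eps$ takes time at least
\[
\eps^2\cdot n^{\Omega(\min\{K,\,\kappa(r,\eps)\})-O(1)}.
\]
\end{corollary}

Exhaustive search learns $\PAR_K$ in time $n^K\poly(n/\eps)$, and $\kappa(r,\eps/3)=\Theta(\kappa(r,\eps))$. So for $16\ell(\eps/3)\le r\le n^{1/3}$, Corollaries~\ref{cor:agnostic} and~\ref{cor:lower} show that the complexity is $n^{\Theta(\min\{K,\kappa(r,\eps)\})}$, up to factors polynomial in $n/\eps$. We single out the boundary of polynomial time.

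\begin{corollary}[thresholds]\label{cor:threshold}
Suppose Assumption~\ref{ass:lpn} holds.
\begin{enumerate}
\item[(a)] Consider agnostic learning of $\PAR_{\log n}$, or of decision trees with $n$ leaves, to accuracy $1/n$. Polynomial time is achievable at locality $n^\gamma$ for every $\gamma>0$. It is not achievable at any locality $n^{o(1)}$.
\item[(b)] At locality $\Theta(\log n)$, the class $\PAR_{\log n}$ is agnostically learnable in time $\poly(n)$ if $\eps=(\log n)^{-O(1)}$. It is not if $\eps=(\log n)^{-\omega(1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The positive statements in Corollary~\ref{cor:threshold} are unconditional. The negative ones need less than Assumption~\ref{ass:lpn}. It is enough that there is no constant $c$ for which $\LPN_k$ is solvable in time $O(n^c)$ for every fixed $k$.
\end{remark}

\section{Conclusion}
We have shown how to find large Fourier coefficients using only short rollouts from training examples. Under the hardness of sparse noisy parities, the resulting tradeoff between locality, accuracy and time is optimal for agnostic parity learning. This settles the agnostic question of \citet{AFK13}. For DNF targets we obtain polynomial time at locality $O(\log^{1+\gamma}n)$. We do not obtain it at locality $O(\log n)$, and our lower bound does not rule it out, since the hard targets are not small DNF formulas. That case remains open.

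\begin{thebibliography}{99}\small
\bibitem[Alman et~al.(2025)]{ANPS25} J.~Alman, S.~Nadimpalli, S.~Patel, and R.~Servedio. DNF learning via locally mixing random walks. arXiv:2505.18839, 2025.
\bibitem[Andoni and Indyk(2006)]{AI06} A.~Andoni and P.~Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In \emph{FOCS}, 2006.
\bibitem[Awasthi et~al.(2013)]{AFK13} P.~Awasthi, V.~Feldman, and V.~Kanade. Learning using local membership queries. In \emph{COLT}, 2013. arXiv:1211.0996.
\bibitem[Bary-Weisberg et~al.(2020)]{BDS20} G.~Bary-Weisberg, A.~Daniely, and S.~Shalev-Shwartz. Distribution free learning with local queries. In \emph{ALT}, 2020. arXiv:1603.03714.
\bibitem[Baum and Lang(1992)]{BL92} E.~Baum and K.~Lang. Query learning can work poorly when a human oracle is used. In \emph{IJCNN}, 1992.
\bibitem[Blum et~al.(1993)]{BFKL93} A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}, 1993.
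\bibitem[Blum et~al.(1994)]{BFJ94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem[Bshouty et~al.(2005)]{BMOS05} N.~Bshouty, E.~Mossel, R.~O'Donnell, and R.~Servedio. Learning DNF from random walks. \emph{J. Comput. Syst. Sci.}, 71(3), 2005.
\bibitem[Calinescu et~al.(2005)]{CKR05} G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 34(2), 2005.
\bibitem[Chang et~al.(2024)]{Cha24} J.~Chang, W.~Zhan, O.~Oertell, K.~Brantley, D.~Misra, J.~Lee, and W.~Sun. Dataset reset policy optimization for RLHF. arXiv:2404.08495, 2024.
\bibitem[Feldman(2010)]{Fel10} V.~Feldman. Distribution-specific agnostic boosting. In \emph{ICS}, 2010.
\bibitem[Feldman(2012)]{Fel12} V.~Feldman. Learning DNF expressions from Fourier spectrum. In \emph{COLT}, 2012.
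\bibitem[Goldreich and Levin(1989)]{GL89} O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.
\bibitem[Gopalan et~al.(2008)]{GKK08} P.~Gopalan, A.~Kalai, and A.~Klivans. Agnostically learning decision trees. In \emph{STOC}, 2008.
\bibitem[Jackson(1997)]{Jac97} J.~Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. \emph{J. Comput. Syst. Sci.}, 55(3), 1997.
\bibitem[Kalai et~al.(2009)]{KST09} A.~Kalai, A.~Samorodnitsky, and S.-H.~Teng. Learning and smoothed analysis. In \emph{FOCS}, 2009.
\bibitem[Kushilevitz and Mansour(1993)]{KM93} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 22(6), 1993.
\bibitem[Littlestone(1988)]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4), 1988.
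\bibitem[Mansour(1995)]{Man95} Y.~Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. \emph{J. Comput. Syst. Sci.}, 50(3), 1995.
\bibitem[O'Donnell(2014)]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Valiant(2015)]{Val15} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 62(2), 2015.
\bibitem[Wigderson and Yehudayoff(2016)]{WY16} A.~Wigderson and A.~Yehudayoff. Population recovery and partial identification. \emph{Machine Learning}, 102(1), 2016.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We abbreviate $\ell(\theta)$, $\kappa(r,\theta)$ and $\Lambda(f,\theta)$ to $\ell$, $\kappa$ and $\Lambda$. Note that $L\ge4$. A visited node fixes fewer than $r$ coordinates, so rollouts for it and for its children are $r$-local.

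By Hoeffding's inequality, the $j$-th estimate has error above $\beta$ with conditional probability at most $\delta/(2j^2)$. Hence the event $\Ec$ that all estimates have error at most $\beta$ has probability at least $1-\delta$. We work on $\Ec$ throughout. The proof has three steps: we bound the length of a path, show that every large set is found, and count the nodes.

\subsection{Progress Along a Path}
Call a candidate \emph{retained} if its estimate is at least $3\theta^2/4$. The root and every retained candidate $v$ satisfy
\begin{equation}\label{eq:floor}
W(v)\ge\theta^2/2,\qquad\text{and hence}\qquad\beta\le W(v)/(4L).
\end{equation}

\begin{lemma}\label{lem:path}
The path from the root to a retained candidate has fewer than $r$ steps, of which at most $8\kappa$ are guesses. In particular, line~\ref{line:push} pushes every retained candidate.
\end{lemma}
\begin{proof}
Suppose $v$ is split. Both candidates have estimate at least $\hW(v)/L$, so by \eqref{eq:floor} both have weight at least
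\[
\frac{W(v)-\beta}{L}-\beta\ge\frac{W(v)}{L}-2\beta\ge\frac{W(v)}{2L}.
\]
Their weights sum to $W(v)$, so each is at most $(1-\frac1{2L})W(v)$.

Suppose instead that a guess is made at $v$. Then each candidate has weight at most
\[
\frac{W(v)+\beta}{L}+\beta\le\frac{3W(v)}{2L}\le\frac{W(v)}{\sqrt L}\le\Big(1-\frac1{2L}\Big)W(v).
\]

A path with $d$ steps and $g$ guesses that ends at a retained candidate therefore has $e^{-d/(2L)}\ge\theta^2/2$ and $L^{-g/2}\ge\theta^2/2$. Since $\log(2/\theta^2)\le2\ell$ and $r/\ell=4L\le L^2$, we get
\[
d\le4L\ell\ln2=r\ln2<r,\qquad g\le\frac{4\ell}{\log L}\le8\kappa.\qedhere
\]
\end{proof}

\subsection{Finding a Large Set}
Let $S$ be $\theta$-large, and call a node \emph{consistent} if its event contains $S$. The root is consistent. A consistent candidate has weight at least $\theta^2$ and estimate at least $\theta^2-\beta$, so it is retained and later visited.

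Let $v$ be a deepest visited consistent node. It is not split, because one of the two candidates would be consistent. So a guess is made at $v$, and no light child is consistent. Thus $S$ agrees with the heavy child on every free coordinate, and line~\ref{line:vote} adds $S$ to $\Lc$.

\subsection{Size of the Search Tree}
We count a node once for each path that reaches it. Suppose a guess is made at $v$, and let $u$ be a retained light child for coordinate $i$. Since $\hW(u)\le\hW(v^{i,1})$, we have $W(u)\le W(v^{i,1})+2\beta$. By \eqref{eq:floor}, $2\beta\le W(u)/2$, so $W(u)\le2W(v^{i,1})$. Summing over the retained children gives
\begin{equation}\label{eq:growth}
\sum_uW(u)\le2\sum_{i\text{ free}}W(v^{i,1})\le2W(v)\,\E_{U\sim P_f}\big[\,|U|\ \big|\ v\big]\le2\Lambda W(v).
\end{equation}

Let $g(v)$ be the number of guesses on the path to $v$, and put $\Phi(v)=W(v)(2\Lambda)^{-g(v)}$. The sum of $\Phi$ over the retained children of $v$ is at most $\Phi(v)$. For a guess this is \eqref{eq:growth}, and for a split it holds because the weights add. So the sum of $\Phi$ at each depth is at most one.

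By \eqref{eq:floor} and Lemma~\ref{lem:path}, every visited node has $\Phi(v)\ge(\theta^2/2)(2\Lambda)^{-8\kappa}$. Moreover $\kappa\le\ell/4$, so $2^{8\kappa}\le4/\theta^2$. The number of visited nodes is therefore at most
\[
r\cdot\frac2{\theta^2}(2\Lambda)^{8\kappa}\le8r\,\theta^{-4}\Lambda^{8\kappa}.
\]
Each node needs at most $2n+1$ estimates. As $L,\Lambda\le n$, each estimate takes time $\poly(n,1/\theta,\log(1/\delta))$. This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:lower}
We build a random target from noisy parity labels, show that local access to it can be simulated, and bound its correlation with the hidden parity. We then use the learner to recover the parity.

A \emph{source} produces independent pairs $(c,y)\in\cube\times\{\pm1\}$ with $c$ uniform and $\E[y\mid c]=p(c)$. The \emph{planted} source has $p=\chi_S/2$ with $|S|=k$. The \emph{null} source has $p=0$. Let $V_t$ be the number of points in a ball of radius $t$, and set
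\[
\eps=\eps_k,\qquad b=\frac{k}{8r}\le\frac18,\qquad R'=\big\lfloor(\tfrac12-b)n\big\rfloor,\qquad R=R'-3r,\qquad\rho=\frac{V_{R'}}{2^n}.
\]
For large $n$ we have $n\ge64r^2$, which gives $b^2\ge k/n$, $R\ge(\frac12-2b)n$ and $R'\ge2r$. By Hoeffding's inequality,
\begin{equation}\label{eq:rho}
\rho\le e^{-2b^2n}\le\exp(-kn^{1/3}/32).
\end{equation}

\subsection{The Random Target}
Independently at each $c\in\cube$, place a Poisson number of \emph{centers} with mean $1/V_{R'}$. Give each center at $c$ an independent label in $\{\pm1\}$ with mean $p(c)$. Also draw an independent uniform sign $\xi(z)$ for every $z\in\cube$.

A center \emph{owns} $z$ if it lies in $B(z,R)$ and is the only center in $B(z,R+2r)$. Define $f(z)$ to be the label of the owner of $z$ if there is one, and $f(z)=\xi(z)$ otherwise. Each outcome of this construction is a fixed Boolean function, so the learner's guarantee applies to it.

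\subsection{Simulating Local Queries}
The \emph{view} of $f$ at $x$ consists of $x$ and the restriction of $f$ to $B(x,r)$.

\begin{lemma}[one label per view]\label{lem:view}
Given one pair from the source, and without knowing $p$, we can generate a point $x$ and answer queries in $B(x,r)$ so that the result is distributed as the view of $f$ at an independent uniform point.
\end{lemma}
\begin{proof}
For $z\in B(x,r)$ we have $B(z,R+2r)\subseteq B(x,R')$. So ownership in $B(x,r)$ is determined by the positions of the centers in $B(x,R')$.

Suppose a center owns some $z\in B(x,r)$. It is within distance $R+r$ of $x$. Every other center is farther than $R+2r$ from $z$, and hence farther than $R+r$ from $x$. The view therefore depends on a label only if $B(x,R+r)$ contains exactly one center, and then only on the label of that center.

The simulator draws $N\sim\mathrm{Poisson}(1)$ and independent uniform offsets $u_1,\dots,u_N\in B(\mathbf1,R')$, where $\mathbf1$ is the all-ones vector. It then takes a source pair $(c,y)$. If exactly one offset $u_j$ lies in $B(\mathbf1,R+r)$, it sets $x=c\odot u_j$ and gives center $j$ the label $y$. Otherwise it sets $x=c$. In both cases the centers are at $x\odot u_1,\dots,x\odot u_N$.

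Given the offsets, $x$ is uniform, so $x$ and the nearby centers have the correct joint law. In the first case, given $x$ and the offsets, the label $y$ has mean $p(c)=p(x\odot u_j)$, as required. A query is answered by computing its distances to the $N$ centers. Values of $\xi$ are drawn when first needed and then stored.
\end{proof}

\begin{lemma}[views are nearly independent]\label{lem:indep}
Let $x_1,\dots,x_M$ be independent and uniform. The views of a single random target $f$ at these points are within total variation distance $2M^2\rho$ of $M$ independent views.
\end{lemma}
\begin{proof}
Condition on the points and write $B_i=B(x_i,R')$. Take $M$ independent copies of the construction, with targets $f_1,\dots,f_M$. We assemble one more copy from them. At a site $c$, take the centers and labels from copy $i$, where $i$ is the least index with $c\in B_i$. Take $\xi(c)$ from copy $i$, where $i$ is the least index with $c\in B(x_i,r)$. In either case use copy $1$ if there is no such index. The construction is independent across sites, so the assembled target $f$ has the correct law whatever the points are.

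Suppose the balls $B(x_i,r)$ are disjoint and, for all $i\ne j$, copy $i$ has no center in $B_i\cap B_j$. Then the assembled centers and labels agree with copy $i$ on all of $B_i$, and the assembled $\xi$ agrees with copy $i$ on $B(x_i,r)$. Hence $f=f_i$ on $B(x_i,r)$ for every $i$.

Now average over the points. For $i\ne j$, the expected number of centers of copy $i$ in $B_i\cap B_j$ is $2^n\rho^2/V_{R'}=\rho$. The balls $B(x_i,r)$ and $B(x_j,r)$ meet with probability $V_{2r}/2^n\le\rho$. A union bound completes the proof.
\end{proof}

\subsection{Correlation with the Hidden Parity}
\begin{lemma}\label{lem:corr}
For the planted source, $\Pr[\hf(S)<10\eps]\le\rho/\eps^2$.
\end{lemma}
\begin{proof}
Fix $x$. The probability that $x$ has an owner is
\[
\frac{V_R}{V_{R'}}\exp\Big(-\frac{V_{R+2r}}{V_{R'}}\Big)\ge\frac{V_R}{e\,V_{R'}}.
\]
Given this event, the owner is at $x\odot u$ with $u$ uniform in $B(\mathbf1,R)$, and $f(x)\chi_S(x)$ has mean $\frac12\E[\chi_S(u)]$. If $x$ has no owner, the mean is zero. We bound the two factors $V_R/V_{R'}$ and $\E[\chi_S(u)]$ in turn.

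\paragraph{Bounding the volume ratio.} For $i\le R'$ we have $\binom n{i-1}/\binom ni=\frac{i}{n-i+1}\le1-2b$. Summing a geometric series gives $V_{R'}\le\binom n{R'}/(2b)$. For $R<i\le R'$ the same ratio is at least $\frac{1-4b}{1+4b}$. This is at least $e^{-32b/3}$, because $\ln\frac{1+t}{1-t}\le\frac{8t}3$ for $t\in[0,\frac12]$. Multiplying $3r$ such ratios gives $\binom nR\ge e^{-4k}\binom n{R'}$. Hence $V_R/V_{R'}\ge2b\,e^{-4k}$.

\paragraph{Bounding the parity of the offset.} Every $u\in B(\mathbf1,R)$ has coordinate average $m\ge2b$, and so $m^2\ge4k/n$. The distribution of $u$ is invariant under permutations of the coordinates. Lemma~\ref{lem:kraw} therefore gives $\E[\chi_S(u)]\ge b^k$.

\paragraph{Concentration.} Combining these bounds, and using $8e^4<440$ and $e^3>20$,
\[
\E\hf(S)\ge e^{-4k-1}b^{k+1}=e^3\Big(\frac{k}{8e^4r}\Big)^{k+1}\ge20\eps.
\]
The second moment $\E\hf(S)^2$ is the mean of the sign $f(x_1)\chi_S(x_1)f(x_2)\chi_S(x_2)$. With two independent views, the same sign has mean $(\E\hf(S))^2$. Lemma~\ref{lem:indep} with $M=2$ thus gives $\mathrm{Var}(\hf(S))\le16\rho$. Chebyshev's inequality proves the claim.
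\end{proof}

\subsection{Recovering the Parity}
If $T>n^k$, exhaustive search solves $\LPN_k$ within the stated time. So assume $T\le n^k$. We first give a test that distinguishes the two sources.

Run the learner for at most $T$ steps. For each example it requests, create an independent view by Lemma~\ref{lem:view}, and answer queries around that example from that view. Let $h$ be the output. Create $M'=\lceil\eps^{-2}\rceil$ further views, and let $(x_j,y_j)$ be their base points with the values there. Accept if $\frac1{M'}\sum_jy_jh(x_j)\ge4\eps$. Reject if the learner or an evaluation of $h$ exceeds its time bound.

The test uses at most $M=T+M'=n^{O(k)}$ views. By \eqref{eq:rho}, both $M^2\rho$ and $\rho/\eps^2$ tend to zero, uniformly over the permitted $k$ and $r$. We may cap $N$ at $n$ and sample each view's offsets to total variation error $2^{-n}$. This changes the acceptance probability by $o(1)$, since $k\le n^{1/3}$. The test then runs in time $T\eps^{-2}n^{O(1)}$.

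\paragraph{Null source.} The $y_j$ are independent uniform signs, independent of $h$ and of the $x_j$. By Hoeffding's inequality the test accepts with probability at most $e^{-8}+o(1)$.

\paragraph{Planted source.} By Lemma~\ref{lem:indep}, at a cost of $o(1)$ we may assume that all views come from one target $f$. By Lemma~\ref{lem:corr}, $\hf(S)\ge10\eps$ with probability $1-o(1)$. For each such $f$, with probability at least $9/10$ the learner achieves $\err(h)\le\err(\chi_S)+\eps$. This means $\E[fh]\ge\hf(S)-2\eps\ge8\eps$. Given $f$ and $h$, the test points are independent and uniform. So the test accepts with probability at least $9/10-e^{-8}-o(1)$.

\paragraph{From testing to search.} We finish with a standard decision-to-search step; compare \citet{BFKL93}. For $i\in[n]$, replace coordinate $c_i$ of every $\LPN_k$ example by a fresh uniform sign. The result is the planted source if $i\notin S$, and the null source if $i\in S$. A majority of $O(\log n)$ independent tests decides whether $i\in S$ with error at most $1/(3n)$. Doing this for all $i$ recovers $S$ with probability at least $2/3$.\qed

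\section{Proofs of the Corollaries}\label{app:cor}
For the two learning results we run DR-FS with $\delta=1/20$, stopping it if it exceeds the claimed time. We then apply Lemma~\ref{lem:fit} to its list and output $h=\sign(g)$. Both steps succeed with probability at least $9/10$.

\paragraph{Proof of Corollary~\ref{cor:agnostic}.} Let $c\in\Cc_s$. Since $gc\le|g|=gh$ pointwise,
\[
2\big(\err(h)-\err(c)\big)=\E[fc]-\E[fh]\le\E[(f-g)c]-\E[(f-g)h]\le3\theta s+3\theta\le2\eps.
\]
The running time follows from $\Lambda\le n$. If $r=\lceil n^\gamma\rceil$ and $s/\eps\le\poly(n)$, then for large $n$ we have $r\ge16\ell(\theta)$ and $\log(r/\ell(\theta))\ge\frac\gamma2\log n$. Hence $n^{8\kappa(r,\theta)}\le(2/\theta)^{16/\gamma}$.\qed

\paragraph{Proof of Corollary~\ref{cor:dnf}.} Take $\theta=\eps/(9s)$, so that $\ell(\theta)=w$. If $r>n$, queries are unrestricted, and the algorithm of \citet{KM93} produces the list in polynomial time. Otherwise we use DR-FS. Lemma~\ref{lem:tail} gives $\Lambda=O(w^2)$, so
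\[
\Lambda^{8\kappa(r,\theta)}=2^{O(w\log w/\log(r/w))}.
\]
This gives the stated time.

For the error we follow \citet{Fel12}. Let $f=1$ mean true, and let $t_1,\dots,t_s$ be the $\{0,1\}$-valued terms. Each has Fourier $\ell_1$ norm at most one, and $f-g\ge0$ wherever $f=1$. Therefore
\[
\err(h)\le\E|f-g|=2\E\big[\mathbf1_{\{f=1\}}(f-g)\big]-\E[f-g]\le2\sum_{j=1}^s\E[t_j(f-g)]+3\theta\le(2s+1)\,3\theta\le\eps.\qquad\qed
\]

\paragraph{Proof of Corollary~\ref{cor:lower}.} Write $\ell=\ell(\eps)\ge2$, $D=r/\ell\ge16$ and $\kappa=\ell/\log D$. Let $k=\min\{K,\lfloor\kappa/32\rfloor\}$. If $k=0$, the claim is trivial. Otherwise $1\le k\le r$. The function $t\mapsto t\log(440r/t)$ increases on $(0,r]$, so
\[
\log\frac1{\eps_k}\le2k\log\frac{440r}{k}\le\frac{\kappa}{16}\log(14080\,D\log D)\le\frac{6\kappa\log D}{16}=\frac{3\ell}{8}\le\ell-1=\log\frac1\eps.
\]
Thus $\eps\le\eps_k$, and the given learner also learns $\PAR_k$ with accuracy $\eps_k$. If its running time is $T$, Theorem~\ref{thm:reduction} and Assumption~\ref{ass:lpn} give $T\eps^{-2}n^{O(1)}\ge n^{\alpha k}$.\qed

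\paragraph{Proof of Corollary~\ref{cor:threshold}.} The positive statements follow from Corollary~\ref{cor:agnostic}. In (b) we have $\ell(\eps/3)=O(\log\log n)$, and so $\kappa(r,\eps/3)=O(1)$.

For the negative statements, suppose there is a polynomial-time learner and fix a constant $k$. We may increase $r$ so that $r\ge k$. For large $n$, both classes contain $\PAR_k$. In (a) we have $\eps_k=n^{-o(1)}$, and in (b) we have $\eps_k=(\log n)^{-O(k)}$. In both cases the learner's accuracy is at most $\eps_k$ for large $n$, and $\eps_k^{-2}\le n$. Theorem~\ref{thm:reduction} then solves $\LPN_k$ in time $O(n^c)$, with $c$ independent of $k$. Taking $k>c/\alpha$ contradicts Assumption~\ref{ass:lpn}.\qed

\section{Auxiliary Lemmas}
\subsection{From Large Coefficients to a Hypothesis}
The following procedure is due in substance to \citet{Fel10,Fel12}. We include its proof for completeness. We set $\sign(0)=1$.

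\begin{lemma}\label{lem:fit}
Suppose we have random examples of $f$ and a list $\Lc$ containing all $\theta$-large sets. In time $(|\Lc|+1)\poly(n,1/\theta)$, with probability at least $19/20$, we can construct $g:\cube\to[-1,1]$, computable in time $\poly(n,1/\theta)$, such that
\[
\max_S|\hf(S)-\hg(S)|\le3\theta\qquad\text{and}\qquad\big|\E[(f-g)\,\sign(g)]\big|\le3\theta.
\]
\end{lemma}
\begin{proof}
Start from $g=0$ and repeat the following round. Apply the algorithm of \citet{KM93} to the known bounded function $g$. In polynomial time it gives a list $\Lc_g$ containing all $S$ with $|\hg(S)|\ge\theta$, and it makes no query to $f$. For each
\[
u\in\{\pm\chi_S:S\in\Lc\cup\Lc_g\}\cup\{\pm\sign(g)\},
\]
estimate $\E[(f-g)u]$ to within $\theta$ from fresh examples. If some estimate is at least $2\theta$, replace $g$ by $g+\theta u$ clipped to $[-1,1]$. Otherwise stop.

An update has $\E[(f-g)u]\ge\theta$, and clipping moves values toward $f$. So it lowers $\E(f-g)^2$ by at least $2\theta^2-\theta^2=\theta^2$. There are thus at most $\theta^{-2}$ updates, and each adds $O(n)$ operations to the program for $g$. At termination, every tested $u$ has $\E[(f-g)u]\le3\theta$, and every untested $S$ has $|\hf(S)-\hg(S)|<2\theta$. A union bound over all rounds and estimates costs only a polynomial factor, since there are at most $2^n$ distinct sets.
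\end{proof}

\subsection{Conditional Degree of a DNF}
We use the following consequence of the switching lemma (\citealp{Man95}; \citealp[Section~4.4]{OD14}). If $f'$ is a DNF of width $q$ and $\tau\in(0,1/2]$, then $P_{f'}(|U|>C_0q\log(1/\tau))\le\tau$, where $C_0$ is an absolute constant.

\begin{lemma}\label{lem:tail}
If $f$ is an $s$-term DNF, then $\Lambda(f,\theta)=O(\log^2(2s/\theta))$.
\end{lemma}
\begin{proof}
Fix $\tau\in(0,1/2]$, and obtain $f'$ by deleting the terms of width above $\log(16s/\tau)$. Then $\Pr[f\ne f']\le\tau/16$, so $\|f-f'\|_2\le\sqrt\tau/2$. Apply the stated bound to $f'$ with parameter $\tau/4$. The triangle inequality for the high-degree parts gives $P_f(|U|>C\log^2(2s/\tau))\le\tau$ for an absolute constant $C$.

Now let $a=P_f(A)\ge\theta^2/2$ and $d_j=C\log^2(2^{j+1}s/a)$. Taking $\tau=2^{-j}a$ shows that $P_f(|U|>d_j\mid A)\le2^{-j}$ for $j\ge1$. Hence
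\[
\E\big[\,|U|\ \big|\ A\big]\le d_1+\sum_{j\ge1}2^{-j}d_{j+1}=O\big(\log^2(2s/\theta)\big).\qedhere
\]
\end{proof}

\subsection{Parities of a Biased String}
\begin{lemma}\label{lem:kraw}
Let $u\in\cube$ have coordinate average $m>0$ with $m^2\ge4k/n$. The average of $\chi_A(u)$ over all sets $A$ of size $k$ is at least $(m/2)^k$.
\end{lemma}
\begin{proof}
Let $a_t$ be the average over sets of size $t$, so $a_0=1$ and $a_1=m$. Multiplying $\chi_A(u)$ by $\sum_iu_i$ and averaging gives the Krawtchouk recurrence
\[
nm\,a_t=(n-t)a_{t+1}+t\,a_{t-1}.
\]
Suppose $1\le t<k$ and $a_t\ge(m/2)a_{t-1}>0$. Then
\[
(n-t)a_{t+1}\ge\Big(nm-\frac{2t}{m}\Big)a_t\ge\frac{nm}{2}a_t,
\]
so $a_{t+1}\ge(m/2)a_t>0$. The lemma follows by induction.
\end{proof}

\end{document}
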